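\documentclass[oribibl]{llncs}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage[T1]{fontenc}

\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}

\title{A Short Proof of the Black-Box Reduction for\\ Auctions with Partially Public Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial auctions in which each of $n$ agents values a set $S$ of items at $v_if(S)$, with $v_i\geq 0$ private and $f$ public. Goel, Karande and Wang showed how to turn an $\alpha$-approximation algorithm for welfare into a truthful mechanism, trading approximation against running time. Huang, Wang and Zhou later made the loss arbitrarily small in polynomial time. We give a short, self-contained proof of the reduction in this stronger form: for every fixed rational $r>1$, at most $2^{\lceil\log_r n\rceil}$ calls to the algorithm yield a truthful mechanism with factor $\alpha/r$. As in the original proof, the welfare guarantee needs $f$ to be non-negative on the sets of an optimal allocation. Our proof rounds the prefix sums of the sorted bids, which are determined up to a factor $r$ by one bit per scale.
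\end{abstract}

\section{Introduction}

A basic question in algorithmic mechanism design is whether an approximation algorithm can be made truthful without looking inside it. For general single-parameter problems, this cannot be done efficiently without a large loss in the worst-case approximation factor \cite{CIL12}. Goel, Karande and Wang \cite{GKW10} identified a natural class of auctions where it can. Their motivating example is television advertising: the audience reached by a set of ad-slots is public, and only the worth of a viewer to an advertiser is private. The class is the following.

\medskip
\noindent\textbf{\textsc{Single-parameter combinatorial auctions with partially public valuations}}: There are $n$ agents, a set $\mathcal{J}$ of $m$ items and a public function $f:2^{\mathcal{J}}\to\mathbb{R}$. Agent $i$ holds a private number $v_i\geq0$ and values a set $S$ at $v_if(S)$. An \emph{allocation} is a partition $(S_1,\dots,S_n)$ of $\mathcal{J}$. We seek a truthful mechanism whose allocation approximately maximizes the welfare $\sum_i v_if(S_i)$.
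\medskip

The main theorem of \cite{GKW10} states that, for all $a,b>1$, a polynomial-time $\alpha$-approximation algorithm yields a truthful mechanism with factor $\frac{3\alpha}{4ab}$ and running time $O((\log_a n)^{\log_b n}\cdot\mathrm{poly}(m,n))$.

\subsubsection*{Our Results and Techniques}

We prove this theorem by a shorter argument, which also removes the trade-off. For a fixed rational $r>1$, Theorem \ref{thm:main} gives the factor $\alpha/r$ with at most $2^{\lceil\log_r n\rceil}$ calls to the algorithm. The single choice $r=4/3$ covers all $a$ and $b$ in polynomial time. The choice $r=2$ gives $\alpha/2$ with fewer than $2n$ calls.

All welfare guarantees in this paper assume the following \emph{sign condition}:
\begin{equation}\label{eq:sign}
\text{some optimal allocation has } f(S_i)\geq 0 \text{ for all } i. \tag{$*$}
\end{equation}
It holds whenever $f\geq0$. A footnote in \cite{GKW10} disclaims any explicit sign assumption, but the proof there uses \eqref{eq:sign} when it multiplies inequalities between bids by $f(S_i)$. Appendix \ref{app} shows that the mechanism of \cite{GKW10} has no positive approximation factor without it.

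Like \cite{GKW10}, we run the algorithm on a fixed list of bid vectors and return the best of the resulting allocations. The difficulty is to find a short list that represents every bid vector. In \cite{GKW10} the sorted bids are drawn as a staircase. One procedure rounds the heights of the steps and a second rounds their widths. Each needs its own proof of validity and its own loss estimate, and very small bids need separate treatment because a staircase can drop arbitrarily fast.

We round the \emph{prefix sums} instead. They cannot change fast: shortening a prefix by a factor $r$ divides its sum by a number between $1$ and $r$. Once rounded to a power of $r$, the sum therefore either stays the same or is divided by exactly $r$. So the list is indexed by the bit strings of length $\lceil\log_r n\rceil$, and the loss is bounded by two one-line inequalities (Lemma \ref{lem:fit}). There is no cut-off for small bids, no charging of one block of agents to another, and no count of monotone sequences.

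\subsubsection*{Future Directions}

For $r=1+\epsilon$ with $0<\epsilon\leq1$, our mechanism makes fewer than $2n^{1/\epsilon}$ calls. We do not know the best possible exponent, in particular for mechanisms that choose their calls after seeing the bids.

\subsubsection*{Related Work}

The form of our mechanism and the shape of the final chain of inequalities come from \cite{GKW10}. Huang, Wang and Zhou \cite{HWZ11} first obtained an arbitrarily small loss in polynomial time, for all symmetric single-parameter problems. That strengthening is theirs, and our contribution is the proof. As we recall it, their argument refines the staircase discretization; we have not re-examined its details.

Polynomial-size lists of sorted vectors also appear in work on symmetric norms by Andoni et al.\ \cite{ANNRW17} and by Chakrabarty and Swamy \cite{CS19}; see also \cite{GMS23}. These constructions work with the entries of the vector. They discard small entries, round the remaining values, coarsen the positions or multiplicities, and count the sequences that survive. Lemma \ref{lem:fit} replaces these four steps.

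Comparing sorted vectors through their prefix sums is the classical method of majorization \cite{HLP52}. The closest precedent for our construction is due to Ibrahimpur and Swamy \cite[Lemma 5.3]{IS20}. For stochastic norm minimization, they take estimates of the prefix sums at powers of two, each at most twice the previous one, and turn them into a sorted vector by an upper concave envelope, at a constant-factor loss. We use the same envelope. What we add is to round the sums with the same ratio $r$ as the positions. This gives the one-bit description and makes the total loss a single factor $r$.

\medskip
\noindent\textbf{Organization}: Sections \ref{prelim} and \ref{basic} collect standard facts about mechanisms and prefix sums. Section \ref{cfit} describes the mechanism for a given list of vectors. Section \ref{main} constructs the list and proves Theorem \ref{thm:main}. No result of the papers above is assumed.

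\section{Preliminaries}\label{prelim}

\subsection{Truthfulness}

A mechanism maps bids to an allocation and payments. A deterministic mechanism is \emph{truthful} if bidding $v_i$ maximizes the value minus the payment of agent $i$, whatever the others bid. A randomized mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins.

\subsection{Maximal-in-range Mechanisms}\label{mir}

We recall the Vickrey-Clarke-Groves construction over a restricted range (see \cite{NR07}). Fix a set $\mathcal{R}$ of allocations that does not depend on the bids. On bids $\bw$, choose $\bT\in\mathcal{R}$ maximizing $\sum_k w_kf(T_k)$, and charge agent $i$
\begin{equation}\label{eq:pay}
p_i\ =\ \max_{\bS\in\mathcal{R}}\sum_{k\neq i}w_kf(S_k)\ -\ \sum_{k\neq i}w_kf(T_k).
\end{equation}
Up to a term that she cannot influence, her utility is $v_if(T_i)+\sum_{k\neq i}w_kf(T_k)$. When she bids $v_i$, the mechanism maximizes this very expression over $\mathcal{R}$. Hence it is truthful.

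\section{Notation and Basic Properties}\label{basic}

We assume $n\geq2$, since a single agent simply receives all the items. Write $f(\bv,\bS)=\sum_i v_if(S_i)$ and $\OPT(\bv)=\max_{\bS}f(\bv,\bS)$. The black box is a polynomial-time algorithm that returns an allocation $\BB(\bv)$ with $f(\bv,\BB(\bv))\geq\alpha\cdot\OPT(\bv)$, where $0<\alpha\leq1$. The only values of $f$ that our mechanism reads are those of the sets returned by $\BB$.

A \emph{multiplier vector} is a vector with $v_1\geq\dots\geq v_n\geq0$ and $\sum_i v_i=1$. Relabeling and scaling bring every non-zero bid vector to this form. An allocation is \emph{sorted} if $f(S_1)\geq\dots\geq f(S_n)$. If $v_i\geq v_k$ and $f(S_i)<f(S_k)$, then exchanging $S_i$ and $S_k$ does not decrease the welfare. This gives:

\begin{observation}\label{obs:sort}
For a vector with non-increasing entries, sorting an allocation does not decrease its welfare. In particular, we may take $\BB(\bv)$ to be sorted for every multiplier vector $\bv$.
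\end{observation}

\noindent\textbf{Curve Representation}: The \emph{curve} of a multiplier vector $\bv$ is the function $V$ on $[0,n]$ with $V(k)=v_1+\dots+v_k$ for $k=0,\dots,n$, extended linearly between integers. Likewise, $U$ denotes the curve of $\bu$. A curve is concave, has non-negative slopes, and runs from $V(0)=0$ to $V(n)=1$. Hence it is positive on $(0,n]$, and on this interval
\begin{equation}\label{eq:mono}
V(t)\ \text{is non-decreasing}\qquad\text{and}\qquad V(t)/t\ \text{is non-increasing}.
\end{equation}

From now on, fix a rational number $r>1$.

\begin{definition}[$\bu$ fits $\bv$]
For multiplier vectors $\bu$ and $\bv$, we say that $\bu$ fits $\bv$ if $V(k)/r\leq U(k)\leq V(k)$ for $k=1,\dots,n$.
\end{definition}

\begin{lemma}\label{lem:abel}
If $\bu$ fits $\bv$ and $\bS$ is sorted, then $f(\bu,\bS)\leq f(\bv,\bS)$. If also $f(S_n)\geq0$, then $f(\bu,\bS)\geq f(\bv,\bS)/r$.
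\end{lemma}
\begin{proof}
Since $V(n)=1$, summation by parts gives
$$f(\bv,\bS)\ =\ f(S_n)+\sum_{k=1}^{n-1}V(k)\,\bigl(f(S_k)-f(S_{k+1})\bigr),$$
and likewise for $\bu$. The differences $f(S_k)-f(S_{k+1})$ are non-negative, so both claims follow term by term.\qed
\end{proof}

\section{Curve-Fitting Mechanisms}\label{cfit}

A finite set $\mathcal{U}$ of multiplier vectors, chosen without looking at the bids, defines the following mechanism.
\begin{enumerate}
\item Compute the sorted allocation $\BB(\bu)$ for each $\bu\in\mathcal{U}$.
\item Let $\mathcal{R}$ consist of these allocations under all relabelings of the agents, and run the mechanism of Section \ref{mir} on $\mathcal{R}$.
\end{enumerate}

The range need not be listed. By Observation \ref{obs:sort}, we can maximize over it by sorting the bids and comparing the $|\mathcal{U}|$ allocations $\BB(\bu)$, with the $k$-th set going to the $k$-th highest bidder. The maximum in \eqref{eq:pay} is the same computation with $w_i$ replaced by $0$. Thus:

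\begin{observation}\label{obs:mech}
This mechanism is truthful. Including the payments, it takes $|\mathcal{U}|$ calls to $\BB$ and $|\mathcal{U}|\cdot\mathrm{poly}(m,n)$ further operations.
\end{observation}

It remains to find a small set $\mathcal{U}$ that contains a fit for every multiplier vector.

\section{The Main Result}\label{main}

\begin{theorem}\label{thm:main}
Fix a rational $r>1$. Given a polynomial-time $\alpha$-approximation algorithm $\BB$ for single-parameter combinatorial auctions with partially public valuations, there is a truthful mechanism that calls $\BB$ at most $2^{\lceil\log_r n\rceil}<2n^{1/\log_2 r}$ times, runs in time $n^{1/\log_2 r}\cdot\mathrm{poly}(m,n)$, and obtains welfare at least $\frac{\alpha}{r}\cdot\OPT(\bv)$ for every $\bv\geq0$ satisfying \eqref{eq:sign}.
\end{theorem}

Take $r=4/3$. Then the factor is $\frac{3\alpha}{4}\geq\frac{3\alpha}{4ab}$, and there are fewer than $2n^{2.41}$ calls. The running time is a polynomial independent of $a$ and $b$, while $(\log_a n)^{\log_b n}\geq1$ as soon as $n\geq a$. This gives the main theorem of \cite{GKW10}:

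\begin{corollary}
For all $a,b>1$, there is a truthful mechanism with running time $O((\log_a n)^{\log_b n}\cdot\mathrm{poly}(m,n))$ and, under \eqref{eq:sign}, welfare at least $\frac{3\alpha}{4ab}\cdot\OPT(\bv)$.
\end{corollary}

Taking $r=2$ gives:

\begin{corollary}
Under \eqref{eq:sign}, fewer than $2n$ calls to $\BB$ suffice for a truthful mechanism with factor $\alpha/2$.
\end{corollary}

\subsection{Constructing the Set $\mathcal{U}$}

Let $L=\lceil\log_r n\rceil$ and $t_j=n/r^j$ for $j=0,\dots,L$. Thus $t_0=n$ and $0<t_L\leq1$.

\begin{definition}[Walk and hull]
A walk is a sequence of points $P_j=(t_j,y_j)$, $j=0,\dots,L$, with
$$y_0=1\qquad\text{and}\qquad y_j\in\{\,y_{j-1},\ y_{j-1}/r\,\}\quad\text{for } j\geq1.$$
Its hull is the least concave function $H$ on $[0,n]$ whose graph passes on or above the origin and all the $P_j$. This graph is the upper boundary of the convex hull of these points.
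\end{definition}

A walk starts at $(n,1)$, and each step goes either horizontally or straight towards the origin (see Figure \ref{fig}). There are $2^L$ walks. For each of them, we put into $\mathcal{U}$ the vector $\bu$ with
$$u_k\ =\ H(k)-H(k-1),\qquad k=1,\dots,n.$$
Since $H$ is concave, with $H(0)=0$ and $H\leq H(n)=1$, this is a multiplier vector, and $U(k)=H(k)$ at the integers.

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=1.1cm,y=3.6cm]
\draw[->] (0,0)--(8.6,0);
\draw[->] (0,0)--(0,1.1);
\draw (0,0)--(1,0.3)--(2,0.45)--(4,0.7)--(8,1);
\draw[very thick] (0,0)--(1,0.25)--(8,1);
\draw[dashed] (8,1)--(4,0.5)--(2,0.25)--(1,0.25);
\foreach \x/\y/\j in {8/1/0,4/0.5/1,2/0.25/2,1/0.25/3}{
  \fill (\x,\y) circle (1.7pt);
  \node[below right] at (\x,\y) {$P_{\j}$};
  \draw (\x,0.015)--(\x,-0.015) node[below] {$t_{\j}$};
}
\node[left] at (0,1) {$1$};
\node[above] at (4,0.71) {$V$};
\node at (3.9,0.62) {$H$};
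\end{tikzpicture}
\caption{A curve $V$, its walk (dashed) and the hull $H$ (thick), for $n=8$ and $r=2$.\label{fig}}
\end{figure}

\begin{lemma}\label{lem:fit}
For every multiplier vector $\bv$, some $\bu\in\mathcal{U}$ fits $\bv$.
\end{lemma}
\begin{proof}
Let $y_j$ be $V(t_j)$ rounded down to an integer power of $r$. Then $y_0=1$. By \eqref{eq:mono}, we have $V(t_{j-1})/r\leq V(t_j)\leq V(t_{j-1})$, so $y_j$ is either $y_{j-1}$ or $y_{j-1}/r$. The points $P_j=(t_j,y_j)$ therefore form a walk. Its hull satisfies $H\leq V$, because $V$ is concave and passes on or above these points and the origin.

Now let $1\leq k\leq n$, and choose $j\geq1$ with $t_j\leq k\leq t_{j-1}$. The hull lies on or above the segment $P_jP_{j-1}$. If this segment is horizontal, the first half of \eqref{eq:mono} gives
$$H(k)\ \geq\ y_{j-1}\ \geq\ \frac{V(t_{j-1})}{r}\ \geq\ \frac{V(k)}{r}.$$
Otherwise it lies on a line through the origin, and the second half of \eqref{eq:mono} gives
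$$\frac{H(k)}{k}\ \geq\ \frac{y_j}{t_j}\ \geq\ \frac{V(t_j)}{r\,t_j}\ \geq\ \frac{V(k)}{r\,k}.$$
In both cases $V(k)/r\leq H(k)\leq V(k)$, so the vector of this walk fits $\bv$.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Run the mechanism of Section \ref{cfit} with this set $\mathcal{U}$. It has at most $2^L$ members. Each is computed from the convex hull of $L+2$ points in the plane, whose coordinates are rationals with $O(\log n)$ bits. Observation \ref{obs:mech} now gives truthfulness, the number of calls and the running time.

The welfare bound is trivial for $\bv=0$. Otherwise, since $\mathcal{R}$ is closed under relabeling and welfare scales with the bids, we may assume that $\bv$ is a multiplier vector. Let $\bS$ be an optimal allocation as in \eqref{eq:sign}; by Observation \ref{obs:sort} we may take it sorted. Let $\bT$ be the output of the mechanism, and let $\bu\in\mathcal{U}$ fit $\bv$. Then
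\begin{equation}\label{eq:chain}
f(\bv,\bT)\ \geq\ f(\bv,\BB(\bu))\ \geq\ f(\bu,\BB(\bu))\ \geq\ \alpha\cdot f(\bu,\bS)\ \geq\ \frac{\alpha}{r}\cdot f(\bv,\bS)\ =\ \frac{\alpha}{r}\cdot\OPT(\bv).
\end{equation}
The first inequality holds because $\BB(\bu)\in\mathcal{R}$, and the third is the guarantee of $\BB$. The second and fourth are the two parts of Lemma \ref{lem:abel}.\qed

\medskip
\noindent\textbf{Remark (randomized algorithms)}: The mechanism uses no coins of its own. If $\BB$ is randomized, each outcome of its coins fixes a range independent of the bids, so the mechanism is universally truthful. The first two inequalities of \eqref{eq:chain} hold for every outcome, and $\bu$ depends only on $\bv$. A guarantee for $\BB$ in expectation, or with a given probability, therefore passes to the mechanism in the same form.

\medskip
\noindent\textbf{Remark (symmetric problems)}: The proof sees an allocation only through the vector $(f(S_1),\dots,f(S_n))$. It applies unchanged to maximizing $\sum_i v_ix_i$ over any finite set of non-negative vectors $\mathbf{x}$ that is closed under permuting coordinates, the symmetry condition of \cite{HWZ11}.

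\appendix

\section{The Original Mechanism Needs a Sign Condition}\label{app}

This appendix is not used in the proof of Theorem \ref{thm:main}. For $n=3$, the range in \cite{GKW10} has size bounded in terms of $a$ and $b$ alone, even after adding all relabelings. For every $M\geq2$, we construct a three-agent instance with real-valued $f$ in which any range with a positive approximation factor has at least $M$ members.

Let $I=\{0\}\cup\{3,\dots,M+2\}$, and let the items be $\mathbb{Z}_3\times I$. For $i\in I$, define an allocation $\bS^i$ by
$$S^i_c\ =\ \{(c,h): h\in I,\ h\neq i\}\ \cup\ \{(c+1,i)\},\qquad c=1,2,3,$$
with first coordinates read modulo $3$. For $i\neq i'$, the sets $S^i_c$ and $S^{i'}_{c'}$ always meet. If $c'=c$, they share $(c,h)$ for any third index $h$. If $c'=c+1$, they share $(c+1,i)$, and the remaining case is symmetric. Hence an allocation made only of these sets is a relabeling of some $\bS^i$.

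Give the three sets of $\bS^0$ the value $0$, so that $\OPT(\bv)\geq0$ for all $\bv$. For $i,j\in\{3,\dots,M+2\}$, put
$$\bigl(f(S^i_1),f(S^i_2),f(S^i_3)\bigr)=(2i,\ -2i-1,\ 2-i^2),\qquad \bv^j=(j^2+j+1,\ j^2+1,\ 1).$$
Give every other set a value so negative that any allocation using it has negative welfare for each $\bv^j$. Both displayed triples are non-increasing, so the best relabeling of $\bS^i$ for $\bv^j$ has welfare
$$f(\bv^j,\bS^i)\ =\ 1-(i-j)^2.$$
Thus $\OPT(\bv^j)=1$, and only relabelings of $\bS^j$ can have positive welfare for $\bv^j$. A range with fewer than $M$ members therefore obtains welfare at most $0$ on some $\bv^j$.

For large $M$, this defeats the mechanism of \cite{GKW10}, and ours, whatever black box is used. We make no claim about other kinds of mechanisms when \eqref{eq:sign} fails.

\end{document}
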